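# Generalized Cross-Validation with Covariate-Specific Tuning Parameters for Multivariate Failure Time Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai, Fan, Li and Zhou give each covariate in a marginal hazards model its own tuning parameter, and define the selected values by jointly minimizing a generalized cross-validation (GCV) statistic. We ask when this joint minimizer finds the true model. When all stationary points are admitted, it is the same for the $L_1$ and SCAD penalties. Consider $n$ clusters of fixed size, a fixed true model, $d=n^{\alpha+o(1)}$ bounded time-independent covariates satisfying tail and eigenvalue conditions, and candidate fits with $o(n/\log n)$ nonzero coefficients. Let $\mu$ be the expected number of observed failures per cluster. The estimator has the oracle property if $\alpha\bar\nu<\mu$ and overfits if $\alpha\underline\nu>\mu$, where $\underline\nu\le\bar\nu$ are design effects. In the ordinary Cox model both equal one, so the critical dimension is $n$ raised to the uncensored fraction. For stationary short-range covariate sequences and fits of size $o\{(n/\log n)^{1/2}\}$, we find the exact critical exponent under arbitrary within-cluster dependence. It can be determined by groups of covariates rather than by single ones.

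*Key Words and Phrases:* Design effect, effective number of parameters, marginal hazards model, oracle property, SCAD.

## 1 Introduction

An investigator who screens many risk factors by penalized likelihood must decide how heavily to penalize each of them. In family studies with several disease outcomes, this decision is made from correlated failure times. Cai, Fan, Li and Zhou (2005), hereafter CFLZ, proposed a penalized pseudo-partial likelihood for such data, with one tuning parameter for each of the $d$ covariates. They defined the selected parameters as the joint minimizer of a GCV statistic. Since that minimization is hard, they replaced it by a one-dimensional search, and their theory treats nonrandom tuning parameters. What does the joint minimization produce?

One might expect it to overfit, since it has as many tuning parameters as coefficients. In linear regression GCV overfits even with one tuning parameter (Wang, Li and Tsai, 2007). The Cox model is different. Li, Ren, Yang and Yu (2018) showed that the negative log partial likelihood has order $n\log n$. They deduced that GCV is selection consistent for independent subjects, a fixed number of covariates and one tuning parameter. Theirs is the closest earlier result, and their observation is our starting point. Van Cutsem and Sardy (2025) use the same growth to calibrate a penalty. For Cox models of growing dimension, Luo, Xu and Chen (2015) and Ni and Cai (2018) give sufficient conditions for the consistency of other information criteria.

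Joint tuning has been studied for least squares problems that separate by coordinate. Yanagihara (2018) minimized GCV for generalized ridge regression. Ohishi, Yanagihara and Kawano (2020) showed that optimized adaptive lasso and generalized ridge estimators coincide under orthogonal designs. See also Grandvalet and Canu (1998) for the connection between these penalties.

We treat joint tuning with correlated covariates, dependent failure times and polynomially growing dimension, and we locate the dimension at which it breaks down. The main difficulty is that GCV measures model size by a trace, so a covariate may enter at an arbitrarily small charge. Comparing submodels one at a time is therefore not enough.

Section 2 states the main results. Section 3 considers the one-dimensional search and a modification of GCV. Examples are in Section 4 and remarks in Section 5. The Appendix contains the regularity conditions and proofs.

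## 2 Model Selection with Jointly Chosen Tuning Parameters

There are $n$ independent clusters, each with $K$ subjects and $J$ failure types. The marginal hazard for type $j$ and subject $k$ of cluster $i$ is
$$h_{ijk}(t\mid x_{ijk})=h_{0j}(t)\exp(\beta_0^Tx_{ijk}).\tag{2.1}$$
Dependence within a cluster is unrestricted. Let $Z_{ijk}$ be the observed time, $\delta_{ijk}$ the failure indicator and $Y_{ijk}(t)=I(Z_{ijk}\ge t)$. The log pseudo-partial likelihood is
$$\ell(\beta)=\sum_{i,j,k}\delta_{ijk}\Big[\beta^Tx_{ijk}-\log\sum_{l,g}Y_{ljg}(Z_{ijk})\exp(\beta^Tx_{ljg})\Big].$$
Write $U=\ell'$ and $H=-\ell''$. Covariates are indexed by $a$ and $b$.

### 2.1 Penalized Fits and the GCV Statistic

The penalized criterion is $\mathcal L(\beta)=\ell(\beta)-n\sum_{a=1}^dp_{\lambda_a}(|\beta_a|)$. The $L_1$ penalty has $p'_\lambda(t)=\lambda$. The SCAD penalty (Fan and Li, 2001) has $p'_\lambda(t)=\min\{\lambda,(a_0\lambda-t)_+/(a_0-1)\}$, where $a_0>2$.

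A vector $\beta$ with support $M$ is stationary if $U_a(\beta)=np'_{\lambda_a}(|\beta_a|)\,\mathrm{sgn}(\beta_a)$ on $M$ and $|U_a(\beta)|\le n\lambda_a$ elsewhere. For both penalties and each $t>0$, the map $\lambda\mapsto p'_\lambda(t)$ takes every value in $[0,\infty)$. Hence $\beta$ is stationary for some $(\lambda_1,\ldots,\lambda_d)$ if and only if
$$\beta_aU_a(\beta)\ge0\quad\text{for all }a.\tag{2.2}$$
In that case the local quadratic approximation to the penalty has the diagonal matrix $W$ with entries
$$W_a=np'_{\lambda_a}(|\beta_a|)/|\beta_a|=U_a(\beta)/\beta_a,\qquad a\in M.$$
The effective number of parameters and the GCV statistic of CFLZ are therefore functions of $\beta$ alone:
$$e(\beta)=\mathrm{tr}[\{H_{MM}(\beta)+W\}^{-1}H_{MM}(\beta)],\qquad \mathrm{GCV}(\beta)=\frac{-\ell(\beta)}{n\{1-e(\beta)/n\}^2}.\tag{2.3}$$

Fix a bound $r=r_n$ on model size. We call $\beta$ a *fit* if (2.2) holds, $|M|\le r$, and the inverse in (2.3) exists. Joint tuning means minimizing GCV over all fits. This problem is the same for the two penalties. For the $L_1$ penalty, every fit is a global maximizer of the corresponding $\mathcal L$.

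### 2.2 Oracle Property and the Critical Dimension

Let $S$ be the support of $\beta_0$ and $s=|S|$. The oracle estimator $\beta^o$ maximizes $\ell$ over vectors supported on $S$. The candidate covariates are the first $d$ members of an infinite sequence, and $\log d/\log n\to\alpha$. Follow-up ends at time $\tau$. Define
$$s_j(t)=E\sum_kY_{ijk}(t)e^{\beta_0^Tx_{ijk}},\qquad \bar x_j(t)=s_j(t)^{-1}E\sum_kY_{ijk}(t)e^{\beta_0^Tx_{ijk}}x_{ijk},$$
$$m_{ijk}(t)=\delta_{ijk}I(Z_{ijk}\le t)-\int_0^tY_{ijk}(z)h_{ijk}(z\mid x_{ijk})\,dz,\qquad \psi_{ijk}=\int_0^\tau(x_{ijk}-\bar x_j)\,dm_{ijk}.$$
Put
$$\mu=E\sum_{j,k}\delta_{ijk},\qquad A=\sum_{j,k}\mathrm{var}(\psi_{ijk}),\qquad D=\mathrm{var}\Big(\sum_{j,k}\psi_{ijk}\Big).$$
Thus $A$ and $D$ are the usual matrices of the sandwich formula. We use two design effects,
$$\underline\nu=\liminf_{a\to\infty}\frac{D_{aa}}{A_{aa}},\qquad \bar\nu=\lim_{p\to\infty}\sup\Big\{\frac{v^TDv}{v^TAv}:(Av)_1=\cdots=(Av)_p=0\Big\},$$
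where $v$ is nonzero and finitely supported. They satisfy $\underline\nu\le\bar\nu\le JK$.

**Theorem 2.1** *Assume Conditions A–C in the Appendix, which include $r=o(n/\log n)$. If $\alpha\bar\nu<\mu$, there is a constant $C$ such that, with probability tending to one, GCV attains its minimum over the fits and every minimizer $\hat\beta$ satisfies*
$$\mathrm{supp}(\hat\beta)=S,\qquad\|\hat\beta-\beta^o\|\le C(\log n)/n.\tag{2.4}$$
*Consequently $\sqrt n(\hat\beta_S-\beta_{0S})\to N(0,A_{SS}^{-1}D_{SS}A_{SS}^{-1})$ in distribution.*

In this range, joint tuning gives even the $L_1$ penalty the oracle property, with no pilot estimate. Whatever the within-cluster dependence, it suffices that $\alpha$ be less than the uncensored fraction $\mu/(JK)$.

**Theorem 2.2** *Assume Conditions A–C and $r>s$. If $\alpha\underline\nu>\mu$, then with probability tending to one GCV attains its minimum over the fits, and every minimizer has a nonzero coefficient outside $S$.*

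These theorems identify the critical exponent when $\underline\nu=\bar\nu$. Otherwise a third design effect is needed. Suppose that $A_{a+t,b+t}\to A^\circ_{ab}$ and $D_{a+t,b+t}\to D^\circ_{ab}$ as $t\to\infty$. For a positive definite $\Gamma$ and a diagonal $W\succeq0$, let
$$e(\Gamma,W)=\mathrm{tr}\{(\Gamma+W)^{-1}\Gamma\},\qquad Q(\Gamma,W)=(\Gamma+W)^{-1}-\tfrac12(\Gamma+W)^{-1}\Gamma(\Gamma+W)^{-1}.$$
For a quadratic log likelihood with score $u$ and information $\Gamma$, the ridge fit with matrix $W$ gains $u^TQu$ and uses $e$ effective parameters. Define
$$\nu^*=\sup_{M,W}\frac{\lambda_{\max}\{D^\circ_{MM}\,Q(A^\circ_{MM},W)\}}{e(A^\circ_{MM},W)},\tag{2.5}$$
where $M$ ranges over finite nonempty sets.

**Theorem 2.3** *Assume Conditions A–D, which include $r\to\infty$ and $r^2\log n/n\to0$. The conclusions of Theorem 2.1 hold if $\alpha\nu^*<\mu$, and those of Theorem 2.2 hold if $\alpha\nu^*>\mu$. Moreover,*
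$$\underline\nu\le\nu^*\le\max(\underline\nu,\bar\nu/2).\tag{2.6}$$

Single covariates thus determine the threshold when $\bar\nu\le2\underline\nu$. Section 4.3 shows that in general $\nu^*/\underline\nu$ can be arbitrarily large.

## 3 One-Dimensional Search and Other Practical Considerations

**A Single Tuning Parameter**

In practice CFLZ use SCAD with $\lambda_a=\lambda w_a$, where $w_a$ is a standard error, and search over $\lambda$. Given positive weights $w_a$, which may depend on the data, call a fit a *SCAD fit* if it is stationary for some such $\lambda$.

**Theorem 3.1** *Assume Conditions A–C.*

*(a) Suppose that $\alpha\bar\nu<\mu$, or that Condition D holds and $\alpha\nu^*<\mu$. Suppose also that $\max w_a/\min w_a=o_P\{(n/\log n)^{1/2}\}$. With probability tending to one, every SCAD fit whose GCV is at most $\mathrm{GCV}(\beta^o)$ satisfies (2.4). If $\max\lambda_a\to0$ and $(n/\log n)^{1/2}\min\lambda_a\to\infty$ in probability, then with probability tending to one $\beta^o$ is stationary and uniquely maximizes $\mathcal L$ among vectors with at most $r$ nonzero entries.*

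*(b) Suppose that $D_{aa}/A_{aa}\to\nu$ with $\alpha\nu>\mu$, that $r\ge n^\epsilon$ for some $\epsilon>0$, and that $\max_a|w_a^2/A_{aa}-1|=o_P(1)$. With probability tending to one, some SCAD fit that locally maximizes $\mathcal L$ has smaller GCV than every fit supported in $S$.*

Part (a) justifies the shortcut of CFLZ. Under its conditions, a search that visits $\beta^o$ selects the same model as joint tuning, and the estimates differ by $O\{(\log n)/n\}$. For fixed $d$, consistent standard errors with positive limiting variances satisfy the weight condition. For growing $d$ it is an assumption. The weights in part (b) correspond to standardizing the covariates.

**Counting the Nonzero Coefficients**

Let $\mathrm{GCV}_0$ be (2.3) with $e(\beta)$ replaced by $|M|$, and minimize it over all vectors with $|M|\le r$.

**Theorem 3.2** *Assume Conditions A–C. If $\alpha\bar\nu<2\mu$, then with probability tending to one $\beta^o$ is the unique minimizer of $\mathrm{GCV}_0$. If $r>s$ and $\alpha\underline\nu>2\mu$, then with probability tending to one no minimizer is supported in $S$.*

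When $\underline\nu=\bar\nu$, replacing the trace by a count therefore doubles the critical exponent.

## 4 Examples

### 4.1 The ordinary Cox model

If $J=K=1$, then $D=A$ for every covariate distribution, and $\mu=P(\delta=1)<1$. Under Conditions A–C, joint tuning has the oracle property for $\alpha<\mu$, and it overfits for $\alpha>\mu$ provided $r>s$. Below the threshold we may take $r=d$, so model size need not be restricted. With 60% censoring, the critical dimension is $n^{0.4}$ for GCV and $n^{0.8}$ for $\mathrm{GCV}_0$.

### 4.2 Noise covariates with an intraclass correlation

Suppose that beyond some index the covariates are independent and identically distributed over $a$, and independent of all other variables. Let each have mean zero, variance one, and correlation $\varrho$ between any two of the $JK$ units in a cluster. Put $\sigma^2=\mathrm{var}\{\sum_{j,k}m_{ijk}(\tau)\}$.

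On these coordinates $A=\mu I$ and $D=\{(1-\varrho)\mu+\varrho\sigma^2\}I$, and the cross blocks vanish. The critical exponent is
$$\mu^2/\{(1-\varrho)\mu+\varrho\sigma^2\}.$$
With $JK=4$ and 45% censoring, it equals $2.2$ when $\varrho=0$. It falls to $0.55$ when $\varrho=1$ and the four outcomes are identical.

### 4.3 Breakdown through pairs of covariates

Take $J=1$, and let the $K$ subjects share their active covariates, failure time and censoring time. Let the inactive covariates be $x_{ika}=\xi_{ia}+\xi'_{ika}$, independent of these variables. The $\xi_{ia}$ are independent random signs divided by $\sqrt K$. For each subject, $(\xi'_{ika})_a$ is an independent stationary first-order autoregression with bounded centered innovations, unit variance and coefficient $\rho=1-1/K$.

With $\Sigma=(\rho^{|a-b|})$ we have $A^\circ=\mu(I/K+\Sigma)$ and $D^\circ=\mu(I+\Sigma)$. Thus $\underline\nu=2K/(K+1)<2$. Now take two adjacent covariates and $W=0$ in (2.5). Their difference gives
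$$\nu^*\ge\frac14\cdot\frac{1+(1-\rho)}{1/K+(1-\rho)}=\frac{K+1}{8}.$$
For large $K$, joint tuning fails at a much smaller dimension than the individual design effects suggest.

## 5 Concluding Remarks

Giving every covariate its own tuning parameter does not in itself make GCV overfit. The limit is set by the number of candidates, the number of observed failures per cluster, and the dependence among the scores.

Our results are asymptotic and assume a fixed true model with time-independent covariates. They do not cover equality at the critical exponent. When Condition D fails and $\underline\nu<\bar\nu$, they leave open the range between Theorems 2.1 and 2.2.

## Appendix

**Regularity conditions:**

(A) The clusters are independent with a common law that does not depend on $n$. Each $x_{ijk}$ is an infinite time-independent sequence, and $S$ is finite and nonempty. Given $x_{ijk}$, the failure time follows (2.1) and is independent of the censoring time. Also $Z_{ijk}\le\tau$, $P(Z_{ijk}=\tau)>0$ and $\int_0^\tau h_{0j}<\infty$.

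(B) There is a constant $C_0$ that bounds all covariates in absolute value, and such that $E\exp(|v^Tx_{ijk}|/C_0)\le2$ and $v^TAv\ge1/C_0$ for every finitely supported unit vector $v$.

(C) $S\subset\{1,\ldots,d\}$, $\log d/\log n\to\alpha\in[0,\infty)$, $s\le r\le d$ and $r\log n/n\to0$.

(D) The limits $A^\circ$ and $D^\circ$ exist, $\sum_{q\ge0}\sup_a|A_{a,a+q}|<\infty$, $r\to\infty$ and $r^2\log n/n\to0$.

A finite covariate vector is covered by appending independent random signs.

Below, $c$ and $C$ are positive constants and $[p]=\{1,\ldots,p\}$. Inequalities hold on events of probability tending to one, uniformly over the vectors concerned.

Condition B gives $cI\preceq A\preceq CI$, and Cauchy–Schwarz gives $D\preceq JK\,A$. The rows of $A$ are square summable. Hence, for fixed $p$, a unit vector supported far beyond $p$ is close to a vector $v$ with $(Av)_{[p]}=0$. In particular $\limsup D_{aa}/A_{aa}\le\bar\nu$, and $D^\circ\preceq\bar\nu A^\circ$ under Condition D.

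For an observed failure $f$, let $P_f^\beta$ be the distribution on its risk set with weights proportional to $e^{\beta^Tx}$. Then $U(\beta)=\sum_f(x_f-E_f^\beta x)$ and $H(\beta)=\sum_f\mathrm{var}_f^\beta(x)$. Also
$$B(\beta',\beta):=\ell(\beta')+U(\beta')^T(\beta-\beta')-\ell(\beta)=\sum_f\mathrm{KL}(P_f^{\beta'}\,\|\,P_f^\beta).$$
By Pinsker's inequality and Cauchy–Schwarz, the total variation distances between these distributions sum to at most $C\{nB(\beta',\beta)\}^{1/2}$. Since the covariates are bounded,
$$\|U(\beta)-U(\beta')\|_\infty+\max_{a,b}|H_{ab}(\beta)-H_{ab}(\beta')|\le C\min\big[n\|\beta-\beta'\|_1,\{nB(\beta',\beta)\}^{1/2}\big].\tag{A.1}$$
Put $\Psi=\sum_{i,j,k}\psi_{ijk}$. Conditions A–C are assumed throughout.

**Lemma 1** *We have $-\ell(\beta_0)=\{\mu+o_P(1)\}n\log n$,*
$$\max_{a\le d}|U_a(\beta_0)-\Psi_a|=O_P(n^{1/4}),\qquad\max_{a,b\le d}|H_{ab}(\beta_0)-nA_{ab}|=O_P\{(n\log n)^{1/2}\}.$$

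*Proof.* Let $|g|\le1$ and $0<\epsilon<1$. Split $g$ into its positive and negative parts, bracket the resulting monotone functions of $t$ at $O(1/\epsilon)$ points, and apply Hoeffding's inequality over clusters. This gives
$$P\Big[\sup_t\Big|n^{-1}\sum_{i,k}Y_{ijk}(t)g(x_{ijk})-E\sum_kY_{1jk}(t)g(x_{1jk})\Big|>\epsilon\Big]\le C\epsilon^{-1}e^{-cn\epsilon^2}.\tag{A.2}$$
In particular $\hat s_j(t)=n^{-1}\sum_{i,k}Y_{ijk}(t)e^{\beta_0^Tx_{ijk}}$ lies between positive constants. Each failure contributes $\log n+O(1)$ to $-\ell(\beta_0)$, which proves the first claim.

Let $\mathrm{cov}_{jt}$ be the population version of the risk-set covariance, and put $A(g,g')=\sum_j\int_0^\tau\mathrm{cov}_{jt}(g,g')s_jh_{0j}\,dt$. For coordinate functions this is $A_{ab}$, by the martingale isometry for each unit. Use (A.2) to replace empirical covariances by $\mathrm{cov}_{jt}$, and apply Hoeffding's inequality again. For $|g|,|g'|\le1$,
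$$P\Big[\Big|n^{-1}\sum_f\mathrm{cov}_f^{\beta_0}(g,g')-A(g,g')\Big|>\epsilon\Big]\le C\epsilon^{-1}e^{-cn\epsilon^2}.\tag{A.3}$$
A union bound proves the third claim.

For the second, let $\phi_{ija}(t)=\sum_kY_{ijk}(t)e^{\beta_0^Tx_{ijk}}\{x_{ijka}-\bar x_{ja}(t)\}$, which has mean zero. Then
$$\Psi_a-U_a(\beta_0)=n^{-1}\sum_{i,l}\sum_{j,k}\int_0^\tau(\phi_{ija}/\hat s_j)\,dm_{ljk}.$$
By (A.2), both $n^{-1}\sum_i\phi_{ija}$ and $\hat s_j-s_j$ are $O_P\{(\log n/n)^{1/2}\}$, uniformly in $a$ and $t$. Replacing $\hat s_j$ by $s_j$ therefore costs $O_P(\log n)$.

After this replacement the $(i,l)$ term is bounded, so the diagonal contributes $O(1)$. For $i\ne l$ the term has mean zero given either cluster. In the $2q$th moment of the off-diagonal sum, only products in which every index repeats survive, and there are $O(n^{2q})$ of them. After division by $n$, every fixed moment is thus bounded uniformly in $a$. Markov's inequality with large $q$ completes the proof. ∎

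Hoeffding's inequality now gives $\|U(\beta_0)\|_\infty\le C(n\log n)^{1/2}$. Call a vector *sparse* if it has at most $r$ nonzero entries outside $S$.

**Lemma 2** *Let $0\le t_n=o(n)$. There is a sequence $\epsilon_n\to0$ such that every sparse $\beta$ with $\ell(\beta)\ge\ell(\beta_0)-t_n$ satisfies*
$$\|\beta-\beta_0\|^2\le C(t_n+r\log n)/n,\qquad\max_{a,b}|H_{ab}(\beta)-nA_{ab}|\le n\epsilon_n,$$
*and $v^TH(\beta)v\ge(1-\epsilon_n)n\,v^TAv$ for all sparse $v$.*

*Proof.* Choose $b_n=o(n)$ with $t_n+r\log n=o(b_n)$. First suppose that $B_0:=B(\beta_0,\beta)\le b_n$. The entrywise bound follows from (A.1) and Lemma 1.

For a sparse unit vector $v$, let $g_v$ be $v^Tx$ clipped to $[-R,R]$. Clipping cannot increase a variance, so the total variation bound gives
$$v^TH(\beta)v\ge\sum_f\mathrm{var}_f^{\beta_0}(g_v)-CR^2(nb_n)^{1/2}.$$
The sparse unit vectors have an $\ell_1$-net of mesh $1/n$ and log-cardinality $O(r\log n)=o(n)$. By (A.3), for fixed $R$ the last sum is $nA(g_v,g_v)+o_P(n)$ uniformly in $v$. By Condition B, $A(g_v,g_v)\to v^TAv$ uniformly as $R\to\infty$. This proves the lower bound on $H(\beta)$.

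Since $B(\beta_0,\cdot)$ is convex, that bound holds along the segment from $\beta_0$ to $\beta$. Hence $B_0\ge cn\|\beta-\beta_0\|^2$, and
$$B_0\le t_n+U(\beta_0)^T(\beta-\beta_0)\le t_n+C(rB_0\log n)^{1/2}.$$
Thus $B_0\le C(t_n+r\log n)<b_n$.

The set of $\beta$ in the lemma is star-shaped about $\beta_0$, and we have shown that the continuous function $B_0$ never equals $b_n$ on it. So $B_0<b_n$ on the whole set. ∎

Lemmas 1 and 2 and a Taylor expansion on $S$ show that $\beta^o$ exists, is unique, and has the normal limit in Theorem 2.1. They also give $-\ell(\beta^o)=\{\mu+o_P(1)\}n\log n$. Put $u=U(\beta^o)$. By (A.1),
$$u_S=0,\qquad\max_{a\le d}|u_a-\Psi_a|=O_P(\sqrt n),\qquad\|u\|_\infty\le C(n\log n)^{1/2}.\tag{A.4}$$
Each fixed coordinate of $u$ is $O_P(\sqrt n)$. For $a\notin S$ let $\tilde A_a=A_{aa}-A_{aS}A_{SS}^{-1}A_{Sa}$. Then $\tilde A_a\ge c$ and $\tilde A_a/A_{aa}\to1$.

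**Lemma 3** *(i) If $\gamma>\alpha\bar\nu$, then $u_I^T(nA_{II})^{-1}u_I\le2\gamma|I\setminus S|\log n$ for all $I\subset[d]$ with $|I|\le r$.*

*(ii) If $\gamma>\alpha\limsup D_{aa}/A_{aa}$, then $u_a^2\le2\gamma n\tilde A_a\log n$ for all $a\in[d]\setminus S$.*

*(iii) Let $v_t$ be at least $cd$ nonrandom vectors of bounded norm, with disjoint supports of bounded size in $[d]$, and with $v_t^TDv_t\ge\nu'$. If $0<\gamma<\alpha\nu'$, then $\max_t(v_t^Tu)^2\ge2\gamma n\log n$.*

*Proof.* Let $V$ be a $k$-dimensional space with a Euclidean norm satisfying $\|v\|_*^2\ge\max(v^TDv,c\|v\|^2)$. For $\|v\|_*=1$, the cluster contributions to $v^T\Psi$ have variance at most one and uniformly exponential tails. Bernstein's inequality on an $\eta$-net gives, for fixed $\eta\in(0,1)$ and $y=o(n)$,
$$P\Big\{\sup_{v\in V,\ \|v\|_*=1}(v^T\Psi)^2>2ny\Big\}\le(3/\eta)^k\exp\{-(1-\eta)^3y\}.\tag{A.5}$$

(i) Choose $\nu'>\bar\nu$, $\alpha'$ and $\eta$ with $\alpha'\nu'<\gamma$ and $(1-\eta)^3\alpha'>\alpha$. Choose $p\ge\max S$ such that $v^TDv\le\nu'v^TAv$ whenever $(Av)_{[p]}=0$.

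The vectors supported on $I\cup[p]$ split $A$-orthogonally into those supported on $[p]$ and a space $V$ of dimension $k=|I\setminus[p]|$. There are at most $d^k$ such spaces. Apply (A.5) with $\|v\|_*^2=\nu'v^TAv$ and $y=\alpha'k\log n$, and sum over $1\le k\le r$. Uniformly in $I$,
$$\Psi_I^T(nA_{II})^{-1}\Psi_I\le O_P(1)+2\alpha'\nu'k\log n.$$
Replacing $\Psi$ by $u$ changes the square root of the left side by $O_P(|I|^{1/2})$. If $I\not\subset S$, then $|I|\le(s+1)|I\setminus S|$ and the claim follows. If $I\subset S$, then $u_I=0$.

(ii) Apply (A.5) with $k=1$ and a union bound to the coordinates beyond a large fixed index. The remaining coordinates are $O_P(\sqrt n)$.

(iii) The correlation matrix of the $v_t^T\Psi$ has bounded norm, so each row has at most $C\eta^{-2}$ entries exceeding $\eta$. A greedy choice gives $d'\ge c\eta^2d$ of these variables with pairwise correlations at most $\eta$.

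We use Proposition 2.1 of Chernozhukov, Chetverikov and Kato (2017). For independent, identically distributed centered vectors in $\mathbb R^{d'}$ with uniformly bounded coordinates and unit variances, it bounds by $C\{\log^7(d'n)/n\}^{1/6}$ the difference between the probabilities of any rectangle under the normalized sum and under its Gaussian analogue.

By Slepian's inequality, the Gaussian maximum dominates the maximum under equicorrelation $\eta$, which is $\{1+o_P(1)\}\{2(1-\eta)\log d\}^{1/2}$. Take $\eta$ small and use (A.4). ∎

Part (ii) of the next lemma is a form of the representation of ridge estimates as averages of subset estimates, due to Leamer and Chamberlain (1976).

**Lemma 4** *Let $\pi_a(\Gamma,W)=1-W_a[(\Gamma+W)^{-1}]_{aa}$, so that $e(\Gamma,W)=\sum_a\pi_a$.*

*(i) We have $\pi_a=g_a/(g_a+W_a)$, where*
$$g_a=\min_{v:\,v_a=1}\Big(v^T\Gamma v+\sum_{b\ne a}W_bv_b^2\Big)\in[\lambda_{\min}(\Gamma),\Gamma_{aa}].$$
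*Thus $\pi_a$ is nondecreasing in $\Gamma$. Also, deleting coordinates cannot increase $e(\Gamma,W)$.*

*(ii) There is a random index set $I$ with $P(a\in I)=\pi_a$ such that $y^T(\Gamma+W)^{-1}y=E(y_I^T\Gamma_{II}^{-1}y_I)$ for all $y$.*

*Proof.* The formula in (i) is the Schur complement formula. Deleting coordinate $a$ amounts to letting $W_a\to\infty$, and $e$ is nonincreasing in $W$.

For (ii), expand $\det(\Gamma+W)=\sum_I\det(\Gamma_{II})\prod_{a\notin I}W_a$ and give each $I$ probability proportional to its term. Applying $W_a\,\partial/\partial W_a$ to the expansion gives $P(a\notin I)=1-\pi_a$. Replacing $\Gamma$ by $\Gamma+yy^T$ and using the matrix determinant lemma on both sides gives the identity. ∎

**Comparison with the oracle.** Let $\beta$ and $\beta'$ be fits with effective numbers of parameters $e$ and $e'$, and suppose that $-\ell(\beta')=\{\mu+o(1)\}n\log n$. Put
$$\kappa=-\ell(\beta')\frac{2n-e-e'}{(n-e')^2}=\{2\mu+o(1)\}\log n.$$
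Direct calculation gives
$$1-\frac{\mathrm{GCV}(\beta)}{\mathrm{GCV}(\beta')}=\frac{\ell(\beta)-\ell(\beta')-\kappa(e-e')}{\{\mu+o(1)\}n\log n}.\tag{A.6}$$

Call a fit *competitive* if $\mathrm{GCV}(\beta)\le\mathrm{GCV}(\beta^o)$. For a fit with support $M$, write
$$N=M\setminus S,\quad\Delta=\beta-\beta^o,\quad B=B(\beta^o,\beta),\quad G=\ell(\beta)-\ell(\beta^o)=u^T\Delta-B,\quad F=\sum_{a\in N}\frac n{n+W_a}.$$
Since $e(\beta^o)=s$, a competitive fit has $G\ge\kappa(e-s)\ge-C\log n$. By concavity, Lemma 2 applies on the whole segment from $\beta^o$ to $\beta$. Thus $\|\Delta\|=o(1)$, the coefficients on $S$ are bounded away from zero, and
$$H_{MM}\succeq\bar A:=(1-\epsilon_n)nA_{MM}$$
on the segment. With (A.1), this yields
$$B\ge\tfrac12\Delta^T\bar A\Delta\ge cn\|\Delta\|^2,\qquad\|U(\beta)-u\|_\infty+\mathrm{tr}\,W_S\le C(nB)^{1/2}.\tag{A.7}$$
Let $\bar H$ be the average of $H_{MM}$ over the segment. Then
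$$W_a\Delta_a=u_a-(\bar H\Delta)_a,\qquad a\in N.\tag{A.8}$$

Competitive fits form a bounded set, and their limit points are fits by Lemma 2. By the deletion property in Lemma 4, $e$ is lower semicontinuous there. Hence GCV attains its minimum, for every $\alpha$.

**Lemma 5** *Suppose that $\alpha\limsup D_{aa}/A_{aa}<\mu$. Suppose also that there are constants $\gamma<\mu$, $c$ and $C$ such that every competitive fit admits a number $e_N\ge cF$ with*
$$G\le2\gamma e_N\log n-cB,\qquad e\ge s+e_N-C\,\mathrm{tr}(W_S)/n.\tag{A.9}$$
*Then every minimizer of GCV satisfies (2.4).*

*Proof.* Combining (A.9), (A.7) and $G\ge\kappa(e-s)$ gives
$$F\log n+B\le C(\log n)\,\mathrm{tr}(W_S)/n\le C(\log n)(B/n)^{1/2}.\tag{A.10}$$
Hence $B\le C(\log n)^2/n$, and every competitive fit satisfies
$$\|\Delta\|+F\le C(\log n)/n,\qquad\|U(\beta)-u\|_\infty+\mathrm{tr}\,W_S\le C\log n.\tag{A.11}$$

It remains to improve on any competitive fit with $N\ne\emptyset$. By (A.11), $\min_NW_a/n\to\infty$. Therefore $\tilde F=\sum_Nn\tilde A_a/W_a$ has the same order as $F$, and
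$$\theta:=\|\beta_N\|_1=\sum_N|U_a(\beta)|/W_a\le CF(\log n/n)^{1/2}.$$

Let $\beta^*$ maximize $\ell(z)-z_S^TW_Sz_S/2$ over vectors $z$ supported on $S$. At $(\beta_S,0)$ this concave function has gradient $O(n\theta)$, and its curvature is at least $cn$ in a fixed neighborhood. So $\beta^*$ exists and $\|\beta-\beta^*\|_1\le C\theta$. It is a fit with support $S$ and matrix $W_S$, and $\|U(\beta^*)-u\|_\infty\le C\log n$.

By concavity, (A.11) and Lemma 3(ii), for some $\gamma'<\mu$,
$$\ell(\beta)-\ell(\beta^*)\le u_N^T\beta_N+C\theta\log n=\sum_Nu_a^2/W_a+o(F)\le\{2\gamma'+o(1)\}\tilde F\log n.\tag{A.12}$$

We next compare the traces, taking $\Gamma=H_{MM}(\beta)$ in Lemma 4. Let $a\in N$ and $v_a=1$. Then $(v^TAv)^{1/2}\ge\tilde A_a^{1/2}-C\|v_{N\setminus\{a\}}\|$. At the minimum defining $g_a$ we have $\|v_{N\setminus\{a\}}\|=o(1)$, because $g_a\le Cn$ and $\min_NW_b/n\to\infty$. Thus $g_a\ge\{1-o(1)\}n\tilde A_a$, and $\sum_N\pi_a\ge\{1-o(1)\}\tilde F$.

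On $S$ we have
$$\sum_S\pi_a=s-\mathrm{tr}\big[W_S\{\Gamma_{SS}-\Gamma_{SN}(\Gamma_{NN}+W_N)^{-1}\Gamma_{NS}+W_S\}^{-1}\big],$$
whereas $e(\beta^*)=s-\mathrm{tr}[W_S\{H_{SS}(\beta^*)+W_S\}^{-1}]$. The two matrices in braces are at least $cnI$. Their difference has norm at most $Cn\theta+\sum_N\|\Gamma_{Sa}\|^2/W_a\le CnF$. The two traces therefore differ by $O(F\log n/n)$.

Consequently $e(\beta)-e(\beta^*)\ge\{1-o(1)\}\tilde F$. By (A.12) and (A.6), $\mathrm{GCV}(\beta^*)<\mathrm{GCV}(\beta)$. ∎

**Proof of Theorem 2.1.** We verify (A.9). Let $\pi_a=\pi_a(\bar A,W)$ and $e_N=\sum_N\pi_a$. Lemma 4(i) gives $e_N\ge cF$ and the second inequality of (A.9). For $\alpha\bar\nu<\gamma_1<\mu$, Lemmas 4(ii) and 3(i) give
$$u_M^T(\bar A+W)^{-1}u_M\le\{2\gamma_1+o(1)\}E|I\setminus S|\log n=\{2\gamma_1+o(1)\}e_N\log n.\tag{A.13}$$

Shrinking the active coefficients changes the scores of covariates correlated with them. We first separate those covariates from the rest. Fix a small $\eta$ and an integer $L\ge\eta^{-2}$. Choose $\max S=p_0<p_1<\cdots<p_L$ so that, for each $l$, the block of $A$ with rows in $[p_{l-1}]$ and columns beyond $p_l$ has norm at most $\eta$.

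For some $l$, the part of $\Delta$ on $(p_{l-1},p_l]$ has norm at most $\eta\|\Delta\|$. Write $\Delta=\Delta'+\Delta''$, where $\Delta'$ is the part on $[p_l]$. Then $|\Delta'^TA\Delta''|\le C\eta\|\Delta\|^2$.

The matrix $\Omega=\bar H-\bar A$ is positive semidefinite and has entries $o(n)$. Since $\Delta'$ has at most $p_L$ nonzero entries, completing the square gives
$$\Delta''^T\Omega\Delta\ge-\tfrac14\Delta'^T\Omega\Delta'\ge-o(n)\|\Delta\|^2.$$
For small $\eta$, (A.7) and (A.8) now give $u^T\Delta''\ge\Delta''^T(\bar A+W)\Delta''-B/4$. Therefore
$$u^T\Delta''\le2u^T\Delta''-\Delta''^T(\bar A+W)\Delta''+B/4\le u_M^T(\bar A+W)^{-1}u_M+B/4.\tag{A.14}$$

For $a\in N$, (A.7) gives $(n+W_a)|\Delta_a|\le|u_a|+C(nB)^{1/2}$. Let $\omega=\max_{a\le\min(p_L,d)}|u_a|/\sqrt n=O_P(1)$, and let $e_0=\sum_{a\in N\cap[p_l]}\pi_a\le\min(e_N,p_L)$. Since $n/(n+W_a)\le C\pi_a$ and $u_S=0$,
$$u^T\Delta'\le Ce_0(\omega^2+\omega B^{1/2})\le B/4+O_P(1)e_N.$$
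Together with (A.13) and (A.14), this gives $G\le\{2\gamma_1+o(1)\}e_N\log n-B/2$. Lemma 5 applies, and asymptotic normality follows from that of $\beta^o$. ∎

**Proof of Theorem 2.2.** A competitive fit supported in $S$ has $G=-B$ and satisfies (A.9) with $e_N=0$. The derivation of (A.11) then gives $G-\kappa(e-s)\le C(\log n)^2/n$. By (A.6), it suffices to construct a fit with
$$G-\kappa(e-s)\to\infty.\tag{A.15}$$

We give a construction that also serves for Theorem 2.3. Suppose that there are at least $cd$ disjoint sets $M_t\subset(d/2,d]$, of bounded size not exceeding $r-s$, and bounded diagonal matrices $W^{(t)}\succeq0$. Put $Q_t=Q(A_{M_tM_t},W^{(t)})$ and $e_t=e(A_{M_tM_t},W^{(t)})$. Suppose that for a constant $\nu'$,
$$\lambda_{\max}(D_{M_tM_t}Q_t)/e_t\ge\nu',\qquad\alpha\nu'>\mu.\tag{A.16}$$
Let $y_t$ be a leading unit eigenvector of $Q_t^{1/2}D_{M_tM_t}Q_t^{1/2}$, and apply Lemma 3(iii) to $v_t=Q_t^{1/2}y_t/\sqrt{e_t}$. For some fixed $\gamma>\mu$ and some $t$,
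$$u_{M_t}^TQ_tu_{M_t}\ge2\gamma ne_t\log n.$$

Maximize $\ell(\beta)-n\beta_{M_t}^TW^{(t)}\beta_{M_t}/2$ over vectors supported on $S\cup M_t$. This problem has bounded dimension. By (A.1), (A.4) and Lemma 1, its solution is a fit with $\|\Delta\|\le C(\log n/n)^{1/2}$, and $H=nA+o(n)$ entrywise along the segment. Since $A_{SM_t}\to0$ uniformly in $t$, a quadratic expansion gives
$$G=n^{-1}u_{M_t}^TQ_tu_{M_t}+o(\log n),\qquad e\le s+e_t+o(1).$$
As $e_t\ge c$, (A.15) follows.

For a singleton $\{a\}$ with weight $w$, the ratio in (A.16) is
$$\frac{D_{aa}}{A_{aa}}\cdot\frac{A_{aa}/2+w}{A_{aa}+w}.\tag{A.17}$$
If $\alpha\underline\nu>\mu$, a sufficiently large fixed $w$ gives (A.16). ∎

**Proof of Theorem 2.3.** If $\alpha\nu^*>\mu$, disjoint translates of a pair $(M,W)$ that nearly attains (2.5) satisfy (A.16). This proves overfitting.

Letting $w\to\infty$ in (A.17) gives $\underline\nu\le\nu^*$. For the other half of (2.6), use $Q\preceq(A^\circ_{MM}+W)^{-1}$ and apply Lemma 4(ii) with $y=(D^\circ_{MM})^{1/2}z$, where $\|z\|=1$. The quantity $y_I^T(A^\circ_{II})^{-1}y_I$ is at most $\underline\nu$ when $|I|=1$, and at most $\bar\nu$ when $|I|\ge2$. It is therefore at most $|I|\max(\underline\nu,\bar\nu/2)$. Since $E|I|=e(A^\circ_{MM},W)$, (2.6) follows.

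Now suppose that $\alpha\nu^*<\mu$. Since $D_{aa}/A_{aa}\to\underline\nu\le\nu^*$, it suffices to verify (A.9) for competitive fits.

*Step 1: a crude bound.* By Lemma 2, every point of the segment from $\beta^o$ to $\beta$ is within $\ell_1$-distance $Cr(\log n/n)^{1/2}=o(1)$ of $\beta_0$. Its risk-set weights, and hence its risk-set variances, are within a factor $1+o(1)$ of those at $\beta_0$. Lemma 1 and Condition D then give $\|H_{MM}-nA_{MM}\|=o(n)$ along the segment.

By (A.8), $(n+W_a)\Delta_a=u_a+y_a$ on $N$, where $\|y\|\le Cn\|\Delta\|$. For $R\subset N$ put $\zeta_R=\sum_Ru_a^2/(n+W_a)$. Cauchy–Schwarz gives
$$u_R^T\Delta_R\le\zeta_R+C(\zeta_RB)^{1/2}.\tag{A.18}$$
Taking $R=N$ and using (A.4), we obtain
$$G\le CF\log n-B/2.\tag{A.19}$$

*Step 2: cutting the support into blocks.* Fix a small $\eta$. Constants in Steps 2 and 3 do not depend on $\eta$. By Condition D, there is a symmetric matrix $A'$ that vanishes for $|a-b|>q$, for some $q\ge1$, and satisfies $A-3\eta I\preceq A'\preceq A-\eta I$. Take an integer $L\ge\eta^{-2}$. Choose $p\ge\max S$ so that $A$ and $D$ are within $\eta$ in norm of $A^\circ$ and $D^\circ$ on every interval of length $qL$ beyond $p$.

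Divide the indices beyond $p$ into consecutive strips of length $q$, and group the strips by their number modulo $L$. One group meets $M$ in a set $R$ that carries at most a fraction $2/L$ of both $\|\Delta\|^2$ and $F$. Removing $R$ splits $M$ into blocks $M_0,M_1,\ldots$, over which $A'$ is block diagonal. Here $S\subset M_0\subset[p+qL]$, and every other block lies in an interval of length $qL$ beyond $p$.

Compute the $\pi_a$ from $nA'$ and $W$ restricted to $M\setminus R$. Put $e_N=\sum_{N\setminus R}\pi_a$, and $e_l=\sum_{M_l}\pi_a$ for $l\ge1$. Lemma 4(i) gives $e_N\ge cF$ and the second inequality of (A.9).

Let $M'=\bigcup_{l\ge1}M_l$. By (A.8),
$$(nA'_{M'M'}+W_{M'})\Delta_{M'}=u_{M'}+z,\qquad\|z\|\le C\eta n\|\Delta\|.$$
Let $\Delta^\circ$ solve this equation with $z=0$. Then $\|\Delta_{M'}-\Delta^\circ\|\le C\eta\|\Delta\|$, and
$$u_{M'}^T(\Delta_{M'}-\Delta^\circ)=z^T\Delta^\circ\le C\eta B,\qquad B\ge\tfrac n2\Delta^TA'\Delta\ge\tfrac n2\Delta^{\circ T}A'\Delta^\circ-C\eta B.$$
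On $R\cup(M_0\setminus S)$ we have $\zeta\le C\eta^2F\log n$, because $u=O_P(\sqrt n)$ on $M_0$. Applying (A.18) to this set gives
$$G\le\sum_{l\ge1}n^{-1}u_{M_l}^TQ(A'_{M_lM_l},W_{M_l}/n)u_{M_l}+C\eta(F\log n+B).\tag{A.20}$$

*Step 3: bounding each block.* Apply (A.5) to the at most $d$ intervals of length $qL$ beyond $p$, with $\|v\|_*^2=v^T(D^\circ+\eta I)v$. With (A.4), this gives for all blocks $l\ge1$
$$u_{M_l}^T(D^\circ_{M_lM_l}+\eta I)^{-1}u_{M_l}\le(2\alpha+\eta)n\log n.$$
On a block, $\|A'-A^\circ\|\le4\eta$ and $\|(A'+W/n)^{-1}\|\le C\min(1,e_l)$. By the resolvent identity, replacing $A'$ by $A^\circ$ changes $Q$ by at most $C\eta e_l$ in norm. It increases $e_l$ by at most a factor $1+C\eta$, since $e(t\Gamma,W)\le te(\Gamma,W)$ for $t\ge1$.

By (2.5), the $l$th term of (A.20) is thus at most $(2\alpha\nu^*+C\eta)e_l\log n$. Hence
$$G\le(2\alpha\nu^*+C_1\eta)e_N\log n+C_1\eta B.$$
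Average this inequality with (A.19), giving the latter weight $4C_1\eta$. The result is $G\le(2\alpha\nu^*+C\eta)e_N\log n-C_1\eta B$. For small $\eta$ this is the first inequality of (A.9). ∎

**Proof of Theorem 3.1.** (a) A competitive SCAD fit satisfies (A.10) and (A.11). If $W_S=0$, then (A.10) gives $B=0$, so $\beta=\beta^o$. Otherwise $a_0\lambda_a>|\beta_a|\ge c$ for some $a\in S$, and the weight condition gives $(n/\log n)^{1/2}\min_b\lambda_b\to\infty$. Any $b\in N$ would then have $|\beta_b|<\lambda_b$ and $|U_b(\beta)|=n\lambda_b$. This contradicts $\|U(\beta)\|_\infty\le C(n\log n)^{1/2}$. Hence $N=\emptyset$.

The second assertion is analogous to a result of Kim and Kwon (2012) for linear regression. Stationarity follows from (A.4). If $\mathcal L(\beta)\ge\mathcal L(\beta^o)$, then $\ell(\beta)\ge\ell(\beta_0)-o(n)$, so Lemma 2 applies and the penalty is flat at the coefficients on $S$. Thus
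$$\mathcal L(\beta)-\mathcal L(\beta^o)\le\sum_{a\notin S}\{|u_a\beta_a|-np_{\lambda_a}(|\beta_a|)-cn\beta_a^2\}-cn\|\Delta_S\|^2.$$
The penalty exceeds $|u_a\beta_a|$ when $0<|\beta_a|\le\lambda_a$, and the quadratic term exceeds it when $|\beta_a|>\lambda_a$. So $\beta=\beta^o$.

(b) Maximize $\ell$ subject to $\sum_{a\notin S}w_a|\beta_a|\le n^{-1/2}$. By (A.1) and the curvature on $S$, a maximizer exists and has $\|\Delta\|_1\le Cn^{-1/2}$. Hence $\|U(\beta)-u\|_\infty\le C\sqrt n$.

The Kuhn–Tucker conditions give $U_S(\beta)=0$ and a multiplier $\lambda$ with $|U_a(\beta)|\le n\lambda w_a$ outside $S$, with equality and matching signs on $N$. Fix $\mu<\gamma<\alpha\nu$. Lemma 3(iii) gives $n\lambda^2\ge\{2\gamma-o(1)\}\log n$. The constraint is therefore active, and $n\lambda^2\le C\log n$ by (A.4). Near $\beta$, the SCAD penalty is thus constant on $S$ and equals the $L_1$ penalty elsewhere. So $\beta$ locally maximizes $\mathcal L$.

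For any fixed $\gamma_1\in(0,\gamma)$, every $a\in N$ has $\Psi_a^2\ge2\gamma_1nA_{aa}\log n$. By (A.5), the expected number of such indices is at most $O(1)+n^{\alpha-\gamma_1/\nu+o(1)}$. Taking $\gamma_1$ and $\gamma$ close to $\alpha\nu$ shows that $|M|\le r$. By Lemma 2, $\beta$ is a fit.

Concavity gives $G\ge U(\beta)^T\Delta=\lambda\sqrt n$, while Lemma 4(i) gives
$$e-s\le\sum_NH_{aa}(\beta)/W_a=\{1+o(1)\}/(\lambda\sqrt n).$$
Therefore $G-\kappa(e-s)\ge\lambda\sqrt n\{1-\mu/\gamma-o(1)\}\to\infty$, which is (A.15). ∎

**Proof of Theorem 3.2.** Formula (A.6) remains valid with counts in place of traces. If $\mathrm{GCV}_0(\beta)\le\mathrm{GCV}_0(\beta^o)$, then Lemma 2 applies as before, so $S\subset M$ and $G\ge\kappa|N|$. If $N=\emptyset$, this forces $\beta=\beta^o$.

When $\alpha\bar\nu<\gamma<2\mu$, Lemma 3(i) gives
$$G\le u^T\Delta-\tfrac12\Delta^T\bar A\Delta\le\tfrac12u_M^T\bar A^{-1}u_M\le\{\gamma+o(1)\}|N|\log n.$$
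Hence $N=\emptyset$, which proves the first assertion.

When $\alpha\underline\nu>2\mu$, (A.17) shows that singletons with $w=0$ satisfy (A.16). The resulting fit is unpenalized, so its trace equals its number of nonzero coefficients. By (A.15), it has smaller $\mathrm{GCV}_0$ than $\beta^o$, and hence than every vector supported in $S$. ∎
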